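# Cores of $k$-distant convex games: sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cooperative game is $k$-distant convex if the convexity inequality holds whenever two coalitions differ in at least $k$ players. Bando, Hirai, Imamura, and Mizutani showed that the core is easy to handle for $k=3$ and asked about larger $k$. We locate two points at which this simplicity ends. First, for $k=4$ and $n\ge 8$ players, core nonemptiness is characterized by $2+2\binom{n+1}{3}$ explicit linear inequalities and by no fewer, whereas $2^{\Theta(n\log n)}$ are needed for each fixed $k\ge5$. Second, consider integer-valued games with a nonempty core. For $k\le 6$, some core allocation has a common denominator bounded by an absolute constant. For $7\le k\le n$, the denominator needed in the worst case is $k^{\Theta(n)}$. For $k=3$, denominator two and at most four noninteger payoffs suffice, and both numbers are optimal. We also show that every nonempty rational polytope is affinely isomorphic to the core of a $7$-distant convex game.

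## 1 Introduction

A transferable-utility game $(N,v)$ is convex if
$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T) \tag{1}$$
for all $S,T\subseteq N$. By Shapley (1971), the core of a convex game contains all marginal worth vectors. Hence no condition has to be checked for its nonemptiness, and integer worths can always be divided stably into integer payoffs.

Following Mizutani (2024), a game is *$k$-distant convex* if (1) holds whenever $S$ and $T$ differ in at least $k$ players. Bando et al. (2026a) study the case $k=3$. Assuming $v(N)\ge\sum_i v(\{i\})$, they prove that one further inequality decides core nonemptiness, and they construct a core allocation from explicit formulas. They leave the case $k\ge4$ open. Larger values of $k$ arise in simple situations.

**Example 1.** Suppose that a project can be carried out only if at most $r$ players are absent. That is, $v$ is monotone and $v(S)=0$ whenever $|N\setminus S|>r$. If $S$ and $T$ differ in at least $2r+1$ players, then one of them, say $S$, misses more than $r$ players. Then $v(S)=v(S\cap T)=0$, and (1) follows from monotonicity. Thus the game is $(2r+1)$-distant convex.

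We ask how far the number $3$ can be raised before short criteria and simple core allocations cease to exist. The answer is $4$ for criteria and $6$ for allocations.

First, we give a necessary and sufficient condition for core nonemptiness when $k=4$ and $n\ge8$. It consists of $2+2\binom{n+1}{3}$ linear inequalities, and no smaller linear system does the same job. For each fixed $k\ge5$, the smallest such system has size $2^{\Theta(n\log n)}$ (Theorem 1).

Second, and this is our main result, we determine how finely the unit of account must be divided to reach the core. Consider integer-valued games with a nonempty core. For $7\le k\le n$, we construct games in which every rational core allocation has denominator $k^{\Omega(n)}$, and we prove an upper bound of the same form. No such example exists for $k\le6$: there, some core allocation has a denominator bounded independently of the number of players and of the worths (Theorem 2). For $k=3$, it suffices to pay half-integers to at most four players and integers to the rest (Theorem 3).

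The examples for $k=7$ are not exotic. Every nonempty rational polytope is affinely isomorphic to the core of a superadditive game as in Example 1 with $r=3$ (Proposition 2).

After a review of earlier work, Section 2 fixes notation and Section 3 gives the theorems. Section 4 applies the construction to Example 1, and Section 5 lists open questions. The lemmas of Section 3.2 are proved in the Appendix.

### 1.1 Related literature

The core is nonempty exactly when one inequality holds for each minimal balanced collection (Bondareva, 1963; Shapley, 1967). For unrestricted games, none of the nontrivial inequalities is redundant (see García-Segador et al., 2025). Their number is $(1+o(1))2^{n^2-n+1}/n!$ (Bludov and Zuev, 2025; García-Segador et al., 2026). Theorem 1 answers the corresponding counting question under $k$-distant convexity.

The closest works are Bando et al. (2026a) and Mizutani (2024). The latter gives a polynomial-time ellipsoid algorithm for integer-valued games for every fixed $k$, so polynomial solvability does not distinguish between values of $k$. Our Lemma 1 adapts the gadget in Section 5 of that paper. Our Lemma 2 refines its Lemma 3.1, as well as Lemma 2 of Bando et al. (2026a). Bando et al. (2026b) show that a marginal worth vector lies in the core of every $2/3$-convex game. These games form a subclass of the $3$-distant convex games in which integer worths never force fractions. We know of no earlier denominator bound for $k$-distant convex games beyond the bound $n^{n/2}$, which holds for all games by Cramer's rule.

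Asking whether denominators stay bounded is modeled on Karzanov's fractionality problem for multiflows (see Hirai, 2014). Our upper bounds use the reduced game of Davis and Maschler (1965) and the half-integrality of fractional matchings (Balinski, 1965). Our constructions use the standard rewriting of linear systems with coefficients $0,\pm1$ (see Itai, 1978; De Loera and Onn, 2006) and, for large $k$, a theorem of Alon and Vũ (1997).

## 2 Model

A *game* consists of a set $N$ of $n$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. *Coalitions* are nonempty subsets of $N$. We do not assume $v(N)\ge\sum_i v(\{i\})$. We write $\chi_S$ for the characteristic vector of $S$, and put $\chi_i=\chi_{\{i\}}$ and $\mathbf 1=\chi_N$.

For $x\in\mathbb R^N$, let $x(S)=\sum_{i\in S}x_i$ and $e_x(S)=x(S)-v(S)$. A set $S$ is *tight* at $x$ if $e_x(S)=0$. The *core* $C(v)$ consists of all $x$ with $e_x\ge0$ and $e_x(N)=0$.

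**Definition 1.** Let $k\ge3$. Two sets $S,T$ are *far* if $|S\triangle T|\ge k$. A game is *$k$-distant convex* if (1) holds for all far $S,T$.

In such a game,
$$e_x(S\cup T)+e_x(S\cap T)\le e_x(S)+e_x(T)\quad\text{for all far }S,T. \tag{2}$$
In particular, if $e_x\ge0$, then the union and the intersection of two far tight sets are tight.

**Example 2.** Let $n\ge4$. Put $v(N)=2$, $v(S)=1$ if $|S|\in\{n-2,n-1\}$, and $v(S)=0$ otherwise. The successive marginal contributions are $0,\dots,0,1,0,1$. They never decrease when a set grows by at least two players, which implies $3$-distant convexity (Bando et al., 2026a, Proposition 1).

The core is given by $x\ge0$, $x(N)=2$, and $x_i+x_j\le1$ for $i\ne j$. No coordinate equals $1$, since all others would then vanish. Any three coordinates sum to at most $3/2$. Hence every core allocation has at least four noninteger coordinates. The algorithm of Bando et al. (2026a) pays $1/(n-2)$ to all players but one, while the core also contains $(\frac12,\frac12,\frac12,\frac12,0,\dots,0)$.

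We use two ways of producing games. The *mirror* of $v$ is $\bar v(S)=v(N\setminus S)-v(N)$. It is $k$-distant convex whenever $v$ is, and $C(\bar v)=-C(v)$. For $x\in C(v)$, a set is tight at $-x$ in $\bar v$ exactly when its complement is tight at $x$ in $v$. The second way extends arbitrary data on a suitable family.

**Lemma 1.** *Let $\mathcal F$ be a nonempty family of proper subsets of $N$ that is closed under taking subsets and has no two far members. Let $w:\mathcal F\to\mathbb R$ satisfy $w(\emptyset)=0$, and let $M\ge2\max|w|$. Put $v(S)=w(S)$ for $S\in\mathcal F$ and $v(S)=-M|N\setminus S|$ otherwise. Then $v$ is $k$-distant convex and $v(N)=0$.*

*Proof.* Let $S,T$ be far. We may assume $T\notin\mathcal F$ and $S\not\subseteq T$. Then $v(S\cup T)-v(T)=M|S\setminus T|\ge M$. If $S\cap T\notin\mathcal F$, then $v(S)-v(S\cap T)=M|S\setminus T|$. Otherwise $v(S)-v(S\cap T)\le2\max|w|\le M$. ∎

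## 3 Main results

### 3.1 Necessary and sufficient conditions

Let $L_k(n)$ be the size of a smallest system of linear inequalities in the worths such that an $n$-player $k$-distant convex game has a nonempty core exactly when it satisfies the system. For a game $u$, write $u^0(S)=u(S)-\sum_{i\in S}u(\{i\})$.

**Theorem 1.**

*(a) Let $n\ge8$. A $4$-distant convex game $v$ has a nonempty core if and only if both $u=v$ and $u=\bar v$ satisfy*
$$u^0(N)\ge0,\qquad u^0(N)\ge u^0(\{i,j\}),\qquad 2u^0(N)\ge u^0(\{i,j\})+u^0(\{j,l\})+u^0(\{i,l\}) \tag{3}$$
*for all distinct players $i,j,l$. This system has minimum size, that is, $L_4(n)=2+2\binom{n+1}{3}$.*

*(b) If $k\ge5$ and $n\ge3k-4$, then $\lfloor n/2\rfloor!\le L_k(n)\le2(n+1)^{(k-2)n}$.*

For $u=v$, the first inequality in (3) is the standing assumption of Bando et al. (2026a). For $u=\bar v$, it is their criterion. Thus the step from $k=3$ to $k=4$ adds exactly the pairs and the triangles.

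We state the uncrossing argument in a form that also serves Section 3.2.

**Lemma 2.** *Let $v$ be $k$-distant convex, $n\ge3k-4$, and $e_x\ge0$. Let $I$ be empty, or a singleton such that neither $I$ nor $N\setminus I$ is tight. Suppose that $b\in\mathbb R^N$ is constant on $N\setminus I$ and that $b=\sum_S y_S\chi_S$ for nonnegative weights $y$ on tight coalitions. Then $y$ can be chosen so that $\mathcal L=\{S\ne N:y_S>0\}$ has the following properties.*

1. *Any two far members of $\mathcal L$ are comparable by inclusion.*
2. *Either $|S\setminus I|\le k-2$ for all $S\in\mathcal L$, or $|N\setminus(S\cup I)|\le k-2$ for all $S\in\mathcal L$.*

*Proof.* Choose $y$ minimizing $\sum_S y_S|S||N\setminus S|$. If $S,T\in\mathcal L$ were far and incomparable, moving equal weight from $S,T$ to the tight sets $S\cap T,S\cup T$ would lower this sum. This proves property 1.

Call $S\in\mathcal L$ *low* if $|S\setminus I|\le k-2$ and *high* if $|N\setminus(S\cup I)|\le k-2$. No set is both, since $n-1>2(k-2)$. Suppose that $X\in\mathcal L$ is neither. Choose $A\subseteq X\setminus I$ and $B\subseteq N\setminus(X\cup I)$ of size $k-1$, and put $\rho(S)=|S\cap A|-|S\cap B|$. If $S$ is comparable with $X$, then $\rho(S)\ge0$. If $S$ is not far from $X$, then $\rho(S)\ge k-1-|S\triangle X|\ge0$. As $\rho(X)>0$, we get $b(A)-b(B)=\sum_S y_S\rho(S)>0$. This is impossible because $b$ is constant outside $I$.

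If $S$ is low and $T$ is high, then $|T\setminus S|\ge n-1-2(k-2)\ge k-1$, so property 1 forces $S\subseteq T$. Suppose that such $S$ and $T$ exist. Each $p\in S$ lies in every high set, and each $q\notin T$ lies in no low set. Hence $b_p>b_q$ for all such $p,q$. It follows that $S=I$ or $N\setminus T=I$, contrary to the assumption on $I$. ∎

**Proof of Theorem 1.** We begin with the upper bounds. Suppose that $C(v)=\emptyset$, and let $x$ minimize $x(N)$ subject to $e_x\ge0$. Then $N$ is not tight. Linear programming duality and Lemma 2 with $I=\emptyset$ give weights with $\sum_{S\in\mathcal L}y_S\chi_S=\mathbf 1$ and $\sum_{S\in\mathcal L}y_Sv(S)=x(N)>v(N)$.

If the members of $\mathcal L$ are high, put $Y=\sum_S y_S>1$, assign the weight $y_S/(Y-1)$ to $N\setminus S$, and pass to $\bar v$. In either case we obtain $u\in\{v,\bar v\}$ and weights $y\ge0$ with
$$\sum_S y_S\chi_S=\mathbf 1,\qquad\sum_S y_Su(S)>u(N), \tag{4}$$
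supported on coalitions of size at most $k-2$, no two of which are far. Conversely, (4) with $y\ge0$ implies $C(v)=\emptyset$.

It therefore suffices to test the extreme points of the polytope of balancing weights on coalitions of size at most $k-2$. Each is determined by its support, which has at most $n$ members. This gives the upper bound in (b).

Let $k=4$. The conditions (3) are the balancedness inequalities of three kinds of minimal balanced collections: all singletons, a pair with the remaining singletons, and a triangle of pairs with the remaining singletons. So they are necessary.

For sufficiency, note that (4) remains true with $u^0$ in place of $u$, and that the pairs in its support intersect one another. If they share a player, their total weight is at most $1$. Otherwise they form a triangle, and any two of their weights sum to at most $1$. Their weight vector is then a convex combination of $0$, the unit vectors, and $(\frac12,\frac12,\frac12)$. In both cases (4) contradicts (3). The number of inequalities is $2\big(1+\binom n2+\binom n3\big)=2+2\binom{n+1}3$.

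We turn to the lower bounds. Let $\delta$ be the smallest weight occurring in any minimal balanced collection on $N$, and put $\epsilon=\delta/(2n)$. A *witness* for a minimal balanced collection $\mathcal B\ne\{N\}$ is a $k$-distant convex game with worth $0$ on $N$, worth $\epsilon$ on the members of $\mathcal B$, and worth at most $-1$ on all other coalitions. A witness has an empty core.

Consider the average of witnesses for two different collections. Any minimal balanced collection other than $\{N\}$ has a member outside one of these two. Its weighted worth in the average game is thus at most $n\epsilon-\delta/2=0$. By the Bondareva–Shapley theorem, the average has a nonempty core. Hence no inequality in a characterizing system is violated by both witnesses, and $L_k(n)$ is at least the number of collections that have a witness.

For $k=4$, apply Lemma 1 to the family consisting of $\emptyset$, the singletons, and the pairs of a triangle. This gives witnesses for all collections of the three kinds above. Their mirrors are witnesses for the collections of complements, which are also minimal balanced and are different from the former ones. This proves (a).

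For $k\ge5$, apply Lemma 1 to all sets of size at most two. Every partition into pairs and at most one singleton then has a witness, and there are at least $\lfloor n/2\rfloor!$ such partitions. ∎

### 3.2 Denominators of core allocations

The *denominator* of a rational vector $x$ is the least positive integer $q$ such that $qx$ is integral. Let $D_k(n)$ be the least number such that every integer-valued $k$-distant convex game with at most $n$ players and a nonempty core has a core allocation of denominator at most $D_k(n)$. Clearly $D_k(n)$ is nondecreasing in $k$.

**Theorem 2.** *The function $D_k(n)$ is bounded in $n$ if and only if $k\le6$. More precisely:*

*(a) $D_6(n)\le2\cdot66^{1200}$ for all $n$.*

*(b) There is an absolute constant $c>0$ such that $k^{cn}\le D_k(n)\le(2k)^n$ whenever $7\le k\le n$.*

We have not tried to optimize the constant in (a). For the smallest values of $k$, we can also limit the number of players who receive fractions.

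**Theorem 3.** *Consider integer-valued $k$-distant convex games with a nonempty core.*

*(a) If $k=3$, some core allocation has denominator at most $2$ and at most four noninteger coordinates. Neither number can be lowered for any $n\ge4$.*

*(b) If $k=4$, some core allocation has at most $47$ noninteger coordinates.*

*(c) If $k=5$, then for every even $n\ge4$ there is such a game in which no core allocation has an integer coordinate.*

#### Games with large denominators

**Proposition 1.** *Let $2\le r\le m$. Let $P\subseteq\mathbb R^m$ be a nonempty polytope defined by inequalities $a\cdot z\ge b_a$, where each $b_a$ is an integer and each $a\in\{0,\pm1\}^m$ has between $1$ and $r$ nonzero entries. Then $\{(z,-z):z\in P\}$ is the core of an integer-valued $(2r+1)$-distant convex game with $2m$ players.*

*Proof.* We may assume that the vectors $a$ are distinct. Take players $j^+$ and $j^-$ for $j=1,\dots,m$, and let $\mathcal F$ consist of all sets of size at most $r$. Choose an integer $B\ge\max_{z\in P}\|z\|_1$. Put
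$$w(\{j^+,j^-\})=0,\qquad w\big(\{j^+:a_j=1\}\cup\{j^-:a_j=-1\}\big)=b_a,$$
and $w(S)=-B$ for the other coalitions in $\mathcal F$. Apply Lemma 1 with an integer $M\ge\max\{B,2\max|w|\}$.

A core allocation satisfies $x_{j^+}+x_{j^-}\ge0$ for all $j$ and $x(N)=0$. So it has the form $(z,-z)$, and the worths $b_a$ force $z\in P$. Conversely, for $z\in P$ the vector $(z,-z)$ gives every coalition at least $-B$, and hence satisfies all remaining constraints. ∎

**Proof of the lower bounds in Theorems 2 and 3.** Let $n\ge7$, $m=\lfloor n/2\rfloor$, and $r=3$. The system
$$z_1=z_2,\qquad z_j=z_{j-1}+z_{j-2}\quad(3\le j\le m),\qquad z_m=1$$
has a unique solution, in which $z_1=1/F_m$ for the Fibonacci number $F_m$. By Proposition 1, $D_7(n)\ge F_m\ge2^{n/7}$. This proves the lower bound in Theorem 2(b) on any bounded range of $k$.

For large $k$, we use the theorem of Alon and Vũ (1997) that the largest absolute value of an entry of the inverse of an invertible $h\times h$ matrix with entries $0,1$ is $h^{(1/2+o(1))h}$. Put $h=\lfloor k/4\rfloor$ and $t=\lfloor n/(3h)\rfloor\ge n/(6h)$. Choose such a matrix $A$ with an entry $\alpha=(A^{-1})_{pq}$ satisfying $|\alpha|\ge h^{h/3}$. Take variables $s_0\in\mathbb R$ and $z^1,\dots,z^t\in\mathbb R^h$, write $s_j=z^j_p$, and impose
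$$Az^j=s_{j-1}\chi_q\quad(1\le j\le t),\qquad s_t=1.$$
Then $s_j=\alpha s_{j-1}$, so the solution is unique and has $s_0=\alpha^{-t}$. Proposition 1 applies with $r=h+1$ and $m=th+1$, where $2r+1\le k$ and $2m\le n$. Hence $D_k(n)\ge|\alpha|^t\ge h^{n/18}\ge k^{n/36}$.

For Theorem 3(c), take $r=2$, $m=n/2$, and the equations $z_1+z_2=1$ and $z_j=z_1$ for $j\ge2$. The optimality claim in Theorem 3(a) is Example 2. ∎

#### Irreducible games

For the upper bounds, we first pay integers to as many players as possible. An integer-valued game is *irreducible* if its core is nonempty and no core allocation has an integer coordinate. In an irreducible game, each coordinate stays strictly between two consecutive integers on the whole core. No singleton and no complement of a singleton is ever tight. The mirror of an irreducible game is irreducible.

**Lemma 3.** *Let $(N,v)$ be an integer-valued $k$-distant convex game whose core is nonempty but contains no integer vector. Then there is an irreducible $k$-distant convex game on some $N'\subseteq N$, each of whose core allocations extends to a core allocation of $v$ with integer payoffs outside $N'$.*

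Call a coalition *small* if it has at most $k-1$ members. An extreme point $x$ of the core is *anchored at $i$* if
$$\sum_S y_S\chi_S=\mathbf 1+\theta\chi_i,\qquad|\theta|\le k, \tag{5}$$
for some nonnegative weights on tight coalitions $S$ with $|S\setminus\{i\}|\le k-2$. These coalitions are small, and they are balanced except at one player.

**Lemma 4.** *Let $v$ be irreducible and $k$-distant convex, with $n\ge3k-4$.*

*(a) Let $S,S'$ be small. If $S$ is tight at some core allocation and $N\setminus S'$ is tight at some core allocation, then $|S\cap S'|\ne1$.*

*(b) Let $x$ be an extreme point of the core maximizing $x_i$. Either $x$ is anchored at $i$ with $\theta<0$, or $\sum_S y_S\chi_S=\lambda\mathbf 1+\chi_i$ for some $\lambda\ge0$ and nonnegative weights on coalitions $S$ such that $|S\setminus\{i\}|\le k-2$ and $N\setminus S$ is tight at $x$.*

*(c) We have $k\ge4$, and the core of $v$ or of $\bar v$ has an anchored extreme point.*

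At an anchored point, the tight sets are strongly restricted.

**Lemma 5.** *Let $v$ be irreducible and $k$-distant convex, with $n\ge3k^2$, and let $x$ be anchored.*

*(a) For each $W\subseteq N$, all but at most $k(|W|+k)$ players belong to a small tight coalition disjoint from $W$.*

*(b) No tight set $T$ satisfies $k-2\le|T|\le2k-2$.*

*(c) The vector $\mathbf 1$ and the characteristic vectors of the small tight coalitions span $\mathbb R^N$.*

For $k=6$, part (b) says that the small tight coalitions are pairs and triples. Moreover, any two tight triples intersect, since disjoint ones would be far and would have a tight union of size six. This is where $k=6$ differs from $k=7$.

Many tight triples may still pass through one player, and that case needs its own argument. Call a player $a$ a *hub* at $x$ if there are $200$ tight triples whose pairwise intersections all equal $\{a\}$.

**Lemma 6.** *Let $v$ be irreducible and $6$-distant convex, with $n\ge108$. An anchored extreme point without a hub has denominator at most $2\cdot66^{1200}$.*

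**Lemma 7.** *Let $v$ be as in Lemma 6, and suppose that $a$ is a hub at some anchored extreme point. Then every extreme point of the core that maximizes the payoff of $a$ has denominator at most $4$.*

**Proof of the upper bounds in Theorems 2 and 3.** By Lemma 3, it suffices to consider an irreducible game, which we may replace by its mirror. If $n<3k^2$, Cramer's rule and Hadamard's inequality show that every extreme point of the core has denominator at most $n^{n/2}$. This is at most $(2k)^n$, and for $k=6$ it is at most $108^{54}$.

If $n\ge3k^2$, Lemma 4(c) provides an anchored extreme point. By Lemma 5(c) and Hadamard's inequality, its denominator is at most $\sqrt n\,k^{n/2}\le(2k)^n$. For $k=6$, apply Lemma 6 or Lemma 7 instead. This proves Theorem 2.

Let $k=4$. An anchored point has a tight coalition of size two or three, which Lemma 5(b) excludes when $n\ge48$. So irreducible games have at most $47$ players, and Theorem 3(b) follows.

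Let $k=3$. Lemma 4(c) gives $n\le4$, and a one-player game is never irreducible. At an extreme point $x$, the tight coalitions span $\mathbb R^N$, and none has size $1$ or $n-1$. Hence $n=4$, and each of the three partitions of $N$ into two pairs contains a tight pair. Thus $x_1+x_2$, $x_1+x_3$, $x_1+x_4$, and $x(N)$ are integers. It follows that $2x$ is integral, which proves Theorem 3(a). ∎

## 4 Application

We return to the projects of Example 1. If at most two absentees are tolerated, the game is $5$-distant convex, so Theorem 2(a) applies. With three absentees, the core can have any rational shape.

**Proposition 2.** *Let $P\subseteq\mathbb R^d$ be a nonempty polytope given by a system $Az\ge b$ with integer data. There is an integer-valued, monotone, superadditive game as in Example 1 with $r=3$ whose core is mapped bijectively onto $P$ by a coordinate projection followed by an integer translation. The number of players is linear in the binary encoding length of $A$.*

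*Proof.* Evaluate each row of $Az$ by repeated doubling, addition, and subtraction. Each step defines a new variable as zero, as a copy of an earlier variable, or as the sum or difference of two distinct earlier variables. Each inequality then becomes a lower bound on one variable. The resulting polytope projects bijectively onto $P$ and satisfies the assumptions of Proposition 1 with $r=3$. Its number $m$ of variables is linear in the encoding length, and we may assume $m\ge4$.

Let $v,w,M$ be as in the proof of Proposition 1, and put $u(S)=\bar v(S)+M|S|$. Then $u(S)=0$ if $|N\setminus S|>3$, and $u(S)=w(N\setminus S)+M|S|$ otherwise. The game $u$ is monotone because $M\ge2\max|w|$. It is superadditive because one of any two disjoint coalitions misses at least $m\ge4$ players. Finally, $C(u)=M\mathbf 1-C(v)$, so player $j^-$ receives $M+z_j$. ∎

Taking $P=\{1/q\}$ with $q$ large, Theorem 2(a) shows that integer-valued $6$-distant convex games cannot represent all rational polytopes in this way, however many players are used.

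## 5 Conclusion

Core nonemptiness of $k$-distant convex games can be expressed by polynomially many linear inequalities in the worths exactly when $k\le4$. For integer-valued games with a nonempty core, bounded denominators can be guaranteed exactly when $k\le6$.

Two questions remain. We know that $\sup_n D_3(n)=2$, but we do not know the exact values for $k=4,5,6$. Also, our upper bounds come from existence proofs. It would be useful to have a combinatorial algorithm for the allocation in Theorem 3(a) that is as fast as that of Bando et al. (2026a).

## Appendix. Omitted proofs in Section 3

### Proof of Lemma 3

We use induction on $n$. If $v$ is irreducible, take $N'=N$. Otherwise $n\ge2$, and some core allocation pays an integer $t$ to some player $i$. On $N\setminus\{i\}$, define the reduced game
$$v'(S)=\max\{v(S),\ v(S\cup\{i\})-t\}.$$
Since $v(\{i\})\le t\le v(N)-v(N\setminus\{i\})$, we have $v'(\emptyset)=0$ and $v'(N\setminus\{i\})=v(N)-t$. Hence $z\in C(v')$ if and only if $(z,t)\in C(v)$. In particular, $C(v')$ is nonempty and contains no integer vector.

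Let $S,T\subseteq N\setminus\{i\}$ be far, and let their maxima be attained at $S\cup Q$ and $T\cup Q'$ with $Q,Q'\subseteq\{i\}$. These two sets are far. Applying (1) to them and using $|Q|+|Q'|=|Q\cup Q'|+|Q\cap Q'|$ gives (1) for $v'$. So the induction hypothesis applies to $v'$. ∎

### Proof of Lemma 4

(a) Suppose that $S\cap S'=\{i\}$, that $S$ is tight at $x$, and that $T=N\setminus S'$ is tight at $x'$. Then $|S\triangle T|=1+n-|S\cup S'|\ge1+n-(2k-3)\ge k$. Hence
$$x_i\le v(S)-v(S\setminus\{i\})\le v(T\cup\{i\})-v(T)\le x'_i.$$
So an integer lies between $x_i$ and $x'_i$, contradicting irreducibility.

(b) By duality, $\mu\mathbf 1-\chi_i$ is a nonnegative combination of characteristic vectors of tight coalitions for some $\mu$. Lemma 2 with $I=\{i\}$ gives $\sum_{S\in\mathcal L}y_S\chi_S=\mu'\mathbf 1-\chi_i$ for some $\mu'$, and the $i$-th coordinate shows $\mu'\ge1$. If the members of $\mathcal L$ are low, dividing by $\mu'$ gives the first alternative. If they are high, then
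$$\sum_{S\in\mathcal L}y_S\chi_{N\setminus S}=\Big(\sum_{S\in\mathcal L}y_S-\mu'\Big)\mathbf 1+\chi_i,$$
which gives the second.

(c) Fix $i$, and let $x$ and $x'$ be extreme points maximizing and minimizing the $i$-th coordinate. Apply (b) to $x$ in $v$ and to $-x'$ in $\bar v$.

If the first alternative holds for either, we have an anchored point. In that case $k\ne3$. Indeed, for $k=3$ every coalition in (5) would be a pair containing $i$, which is incompatible with $\theta<0$.

Suppose that the second alternative holds for both. From $x$ we obtain a small $S'\ni i$ with tight complement. From $-x'$ we obtain $\sum_S y_S\chi_S=\lambda\mathbf 1+\chi_i$, where the coalitions $S$ are tight at $x'$ and satisfy $|S\setminus\{i\}|\le k-2$. By (a), each of them that contains $i$ also meets $S'\setminus\{i\}$. Hence $\lambda+1\le(k-2)\lambda$, that is, $(k-3)\lambda\ge1$. So $k\ge4$, and $x'$ is anchored at $i$ with $\theta=1/\lambda\le k-3$. ∎

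### Proof of Lemma 5

Let $x$ be anchored at $i$.

(a) In (5), the coalitions meeting $W$ have total weight at most $|W|+k$, and each has at most $k-1$ members. Every player other than $i$ is covered with weight $1$. So at most $(k-1)(|W|+k)$ of these players are covered only by coalitions meeting $W$. Counting $i$ as well gives the claim.

(b) Suppose otherwise, and let $T$ be a largest tight set with $k-2\le|T|\le2k-2$. Since $k(|T|+k)<n$, part (a) gives a small tight coalition $S$ disjoint from $T$. Choose $S$ minimal by inclusion. Irreducibility gives $|S|\ge2$, so $S$ and $T$ are far and $S\cup T$ is tight. By the choice of $T$, we have $|S\triangle T|=|S|+|T|\ge2k-1$. In particular, $|T|\ge k$.

Take distinct $p,q\in S$. Some tight set $R$ contains exactly one of them. Otherwise $x\pm\epsilon(\chi_p-\chi_q)$ would lie in the core for small $\epsilon>0$, although $x$ is extreme. By the minimality of $S$, the set $R\cap S$ is not tight. Hence $R$ is not far from $S$, and
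$$|R\triangle T|\ge|S\triangle T|-|R\triangle S|\ge k.$$
So $R\cup T$ is tight. It is far from $S$ because it contains $T$. Therefore $(R\cup T)\cap S=R\cap S$ is tight, a contradiction.

(c) Let $V$ be the span in question. As $x$ is extreme, it suffices to show $\chi_T\in V$ for every tight $T$. We use downward induction on $|T|$. By (b), we may assume $T\ne N$ and $|T|\ge2k-1$. Since $N\setminus\{i\}$ is not tight, $T$ misses a player $j\ne i$. By (5), $j$ lies in a small tight coalition $S$, which is far from $T$. Then $T\cup S$ is tight and larger than $T$, while $T\cap S$ is empty or small and tight. Hence $\chi_T=\chi_{T\cup S}+\chi_{T\cap S}-\chi_S\in V$. ∎

### Proof of Lemma 6

Let $x$ be anchored at $i$ and have no hub. We first find a set $K\ni i$ with $|K|\le1200$ that contains at least two members of every tight triple.

If there is no tight triple, take $K=\{i\}$. Otherwise fix a tight triple $H_0$. For each $a\in H_0$, take a maximal family of tight triples that contain $a$ and pairwise meet only in $a$. It has at most $199$ members. Let $K$ consist of $i$ and all players in these three families. Any tight triple contains some $a\in H_0$, and by maximality it contains a second player of $K$.

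Let $G$ be the graph on $N$ whose edges are the tight pairs. For each bipartite component $U$ of $G$, including isolated vertices, let $g_U$ be the difference of the characteristic vectors of its two sides. The equations $z(S)=v(S)$ for tight pairs $S$ have an integer solution on each bipartite component and a unique, half-integral solution on each other component. Their general solution is thus
$$z=z^0+\sum_U t_Ug_U,\qquad z^0\in\tfrac12\mathbb Z^N.$$
The equations for $N$ and the tight triples become
$$\sum_U g_U(S)\,t_U=v(S)-z^0(S)\in\tfrac12\mathbb Z. \tag{6}$$
By Lemma 5(c), the system (6) has a unique solution, which corresponds to $x$.

Since $g_U(S)=0$ for every tight pair $S$, equation (5) gives
$$g_U(N)=\sum_{|H|=3}y_H\,g_U(H)-\theta\,g_U(\{i\}). \tag{7}$$
All tight triples meet $H_0$, so their total weight is at most $3+6=9$. Also $\sum_U|g_U(H)|\le3$ for each triple $H$. Therefore $\sum_U|g_U(N)|\le27+6=33$. In every equation of (6), the absolute values of the coefficients thus sum to at most $33$.

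Let $U$ be a bipartite component disjoint from $K$. It meets some tight triple, since otherwise (7) shows that $t_U$ does not occur in (6), contradicting uniqueness. That triple has one member in $U$ and two in $K$. Its equation expresses $t_U$ as an element of $\frac12\mathbb Z$ plus a signed sum of at most two parameters of components meeting $K$.

Substitute these expressions into (6). The new system has at most $1200$ unknowns, a unique solution, and right-hand sides in $\frac12\mathbb Z$. Its coefficients are integers whose absolute values sum to at most $66$ in each row. By Cramer's rule and Hadamard's inequality, there is a positive integer $\Delta\le66^{1200}$ such that all $2\Delta t_U$ are integers. Hence $2\Delta x$ is integral. ∎

### Proof of Lemma 7

We need a standard fact.

**Lemma 8.** *Let $A$ be an invertible matrix with entries $0,1$ and at most two ones in each row, or at most two ones in each column. Then $2A^{-1}$ is integral.*

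*Proof.* By transposition, it suffices to treat rows. Suppose that $Az$ is integral, and join two columns if some row has ones in both. Along each edge, $z_p\equiv-z_q\pmod 1$. Each component contains an odd cycle or a column holding the only one of some row, since otherwise its signed bipartition vector lies in the kernel of $A$. In both cases, $2z$ is integral on the component. ∎

Let $a$ be a hub at the anchored point $x$. Fix $200$ tight triples as in the definition, and call them the *hub triples*. A triple avoiding $a$ meets at most three of them. Hence every triple that is tight at $x$ contains $a$. The key step is to extend this to the whole core.

**Claim.** *If a triple $H'$ avoids $a$, then $H'$ is not tight at any core allocation.*

*Proof.* Write $e=e_x$. We first show that every $T\ni a$ with $6\le|T|\le21$ has a superset $T'$ with
$$|T'|=|T|+3,\qquad e(T')\le e(T)-\tfrac12. \tag{8}$$

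By Lemma 5(a), all but at most $162$ players lie in a small tight coalition disjoint from $T$. Such a coalition avoids $a$, so it is a pair. Hence there are a hub triple $H=\{a,p,q\}$ and tight pairs $P\ni p$ and $Q\ni q$, both disjoint from $T$. The pair $\{p,q\}$ is not tight, since $x_a$ is not an integer. Thus $q\notin P$ and $p\notin Q$.

Add $H$ and then $P$ to $T$, or add $Q$ and then $H$. Each step joins two far sets, so (2) and $e\ge0$ give
$$e(T\cup H\cup P)\le e(T)-e(\{p\}),\qquad e(T\cup Q\cup H)\le e(T)-e(\{a,q\}).$$
Now
$$e(\{p\})+e(\{a,q\})=v(H)-v(\{p\})-v(\{a,q\})$$
is an integer, and it is positive because $\{p\}$ is not tight. One of the two terms is therefore at least $1/2$, which proves (8).

Choose a hub triple $H_1$ disjoint from $H'$. These triples are far, so $e(H'\cup H_1)\le e(H')$. Starting from $H'\cup H_1$ and applying (8) six times, we reach a set $T$ with $0\le e(T)\le e(H')-3$. On the other hand, every core allocation $x'$ satisfies $|x_j-x'_j|<1$ for all $j$. Hence $e_{x'}(H')>e(H')-3\ge0$. ∎

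Let $x'$ be an extreme point maximizing the payoff of $a$. The second alternative of Lemma 4(b) would give a small $S'\ni a$ with tight complement. Some hub triple meets $S'$ only in $a$, contradicting Lemma 4(a). So $x'$ is anchored at $a$ with $\theta<0$.

Let $\mathcal S$ be the family of small coalitions that are tight at $x'$. By Lemma 5(b) and the Claim, $|S\setminus\{a\}|\in\{1,2\}$ for all $S\in\mathcal S$. Consider the polytope
$$\Big\{y\in\mathbb R_{\ge0}^{\mathcal S}:\ \sum_{S\in\mathcal S}y_S\chi_{S\setminus\{a\}}=\chi_{N\setminus\{a\}}\Big\}.$$
Since $\theta<0$, it has a point with $\sigma:=\sum_{S\ni a}y_S<1$, and hence an extreme point with this property. By Lemma 8, that extreme point is half-integral, so $\sigma\in\{0,\frac12\}$. Tightness gives
$$(1-\sigma)x'_a=v(N)-\sum_{S\in\mathcal S}y_Sv(S)\in\tfrac12\mathbb Z.$$
Thus $2x'_a$ is an integer, and $x'(S\setminus\{a\})\in\frac12\mathbb Z$ for all $S\in\mathcal S$.

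By Lemma 5(c), the vectors $\chi_{S\setminus\{a\}}$ with $S\in\mathcal S$, together with $\chi_{N\setminus\{a\}}$, span $\mathbb R^{N\setminus\{a\}}$. The last vector is a combination of the others, so the others contain a basis. Applying Lemma 8 to this basis shows that $4x'$ is integral. ∎
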